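# Near-Optimal Bayesian Reconstruction of Profile Optima and Optimizers in Few Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reconstruction of profile optima and profile optimizers under a known Gaussian prior, with the Bayes risk for integrated squared error as the measure of performance. For every such prior on a finite grid, we construct a batch-sequential strategy without look-ahead whose risk is at most $1+\varepsilon$ times the smallest risk attainable with $n$ adaptive linear measurements, plus $\delta$ in normalized units. It uses $O(\varepsilon^{-6}\Lambda^{27})$ batches of $O(n\Lambda)$ exact evaluations, where $\Lambda=\log(3|V|/(\varepsilon\delta))$ and $V$ is the set of nuisance values. The constants are absolute. A similar result holds for noisy evaluations, compared with the best adaptive use of $n$ noisy evaluations. On cubes, with exact evaluations, the strategy attains every achievable polynomial rate up to logarithmic factors, for all Hölder continuous priors; optimizers require in addition a nondegeneracy condition on increments. These results follow from one theorem about all targets that are constant on polyhedral cells. Its proof rests on a new surface area bound for polyhedra of small Gaussian measure.

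**Key words.** profile optimization, Gaussian process regression, sequential design, Bayes risk, parallel evaluations, Gaussian surface area

**AMS subject classifications.** 62L05, 62C10, 60G15, 65Y20, 90C56

## 1. Introduction.

The inputs of an expensive simulator $f$ often fall into two groups, decision parameters $\alpha\in A$ and nuisance variables $v\in V$. One then wishes to know the *profile optimum* and the *profile optimizer*,

$$f^\star(\alpha)=\max_{v\in V}f(\alpha,v),\qquad v_f^\star(\alpha)\in\arg\max_{v\in V}f(\alpha,v).\tag{1.1}$$

Two examples illustrate their use.

- In a safety study, $f^\star(\alpha)$ is the worst outcome for design $\alpha$, and $v_f^\star(\alpha)$ is the scenario that causes it.
- In contextual optimization, $\alpha$ is an operating condition, and $v_f^\star$ is the control law to be learned.

Ginsbourger, Baccou, Chevalier, Perales, Garland, and Monerie [8] modeled $f$ as a Gaussian random field $Z$ and introduced the *profile expected improvement* (PEI). They proved that PEI samples densely under suitable assumptions. They closed by suggesting parallel strategies, and strategies aimed directly at the optimizers.

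Behind these suggestions lies a basic question: how close can a simple rule come to the best possible use of the budget? The best strategy solves a dynamic program whose depth is the number of evaluations [9]. The average error of adaptive strategies is hard to characterize even for ordinary optimization [21].

Later work has improved the practice of profile optimization [12], proved consistency for uncertainty reduction strategies [2], and bounded contextual regret in terms of information gain [3, 13]. Few batches are known to suffice for nearly minimax regret with particular kernels [14]. These results do not compare a strategy with the best one for the prior at hand. Such comparisons are classical for *linear* targets. There, adaptivity does not help [20], and function values are almost as useful in mean square as arbitrary linear measurements [15, 7, 4]. The map $f\mapsto v_f^\star$, however, is not even continuous, and adaptivity can help exponentially.

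We prove such a comparison for both targets in (1.1). Let $R_n^{\rm lin}$ be the smallest Bayes risk attainable with $n$ adaptively chosen linear measurements, such as values, derivatives, or integrals. For every Gaussian prior on a finite grid, an explicit strategy using exact evaluations reaches

$$\text{risk}\le(1+\varepsilon)R_n^{\rm lin}+\delta.\tag{1.2}$$

Both the number of batches and the factor by which the budget exceeds $n$ are polynomial in $1/\varepsilon$ and $\log(|V|/\delta)$. They do not depend on $n$, $A$, the mean, or the covariance, once the loss is normalized. Thus long chains of adaptive decisions, look-ahead, and general linear measurements together save at most a polylogarithmic factor.

The main obstacle is that the events $\{v_Z^\star(\alpha)=v\}$ are polyhedra of small probability. They can be very thin, so that a tiny perturbation of $Z$ changes the optimizer. We show that all this thinness is carried by logarithmically many of their defining inequalities.

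Section 2 sets up the problem and proves this geometric fact. Section 3 introduces the sampling criterion and proves the main theorem. Section 4 applies it to profile optima and optimizers, and shows that the number of batches cannot be bounded independently of $V$. Section 5 discusses limitations.

## 2. Bayesian reconstruction of polyhedral targets.

The sets $A$ and $V$ are finite except in section 4.2. Outside that section, $C$ denotes an absolute constant that may change from line to line.

**2.1. Measurements, strategies, and risk.** Write

$$Z_x=\mu(x)+\langle\varphi_x,\xi\rangle\qquad(x\in A\times V),$$

where $\xi$ is a standard Gaussian (isonormal) process on a separable Hilbert space $\mathcal H$. The covariance of $Z$ may be singular, and $\mathcal H$ may be larger than the span of the $\varphi_x$.

A *linear measurement* returns $\langle u,\xi\rangle$ for some $u\in\mathcal H$. An exact evaluation corresponds to $u=\varphi_x$. An evaluation with known noise variance $\tau^2(x)$ corresponds to $u=\varphi_x+\tau(x)g$, where $g$ is a new unit vector orthogonal to all the $\varphi_y$ and to all earlier measurements.

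A strategy chooses its measurements as measurable functions of earlier outcomes and of an independent random seed, which we count as part of the data. We use the standard fact that conditioning on adaptive measurements follows the same formulas as conditioning on fixed ones [20]. In particular, the posterior covariance of $\xi$ is the orthogonal projection onto the complement of the measured vectors. Posterior means are martingales with conditionally Gaussian increments.

**Definition 2.1.** *A polyhedral target of size $N$ is a family $(F_\alpha)_{\alpha\in A}$ of random variables, with values in a compact metric space $\mathcal D$ of diameter at most $1$, that has the following structure. For each $\alpha$, there are at most $N$ events, called cells, such that:*

(i) *the cells form a partition up to null sets, and $F_\alpha$ is constant on each;*

(ii) *each cell is defined by at most $N$ nonstrict affine inequalities, each involving at most two values of $Z$.*

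*The loss $\ell$ is either the distance on $\mathcal D$ or, if $\mathcal D$ is a convex subset of a Euclidean space, the squared distance.*

The main example is $F_\alpha=v_Z^\star(\alpha)$, whose cells are $\{Z_{(\alpha,w)}\le Z_{(\alpha,v)}\text{ for all }w\}$.

Fix a probability $\pi$ on $A$. The *risk* of a strategy is

$$\mathbb E\sum_\alpha\pi(\alpha)\,\ell(F_\alpha,\widehat F_\alpha),$$

where $\widehat F$ is the Bayes estimate given its data. The *posterior risk* is the corresponding conditional expectation. For squared loss, it is half the mean squared $L^2(\pi)$ distance between two independent conditional simulations of $F$. It is therefore the mean square version of the uncertainty indicator of [8].

We write $R_n^{\rm lin}$ for the infimum of the risk over strategies making $n$ linear measurements. We write $R_n^{\rm ev}$ for the infimum over strategies making $n$ evaluations with noise variance $\tau^2$.

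The first lemma says that new data can lower the risk only by moving the probabilities of the cells. Let $e_i$ be the value of $F_\alpha$ on cell $i$, and put $\mathcal R(p)=\min_{e\in\mathcal D}\sum_ip_i\ell(e_i,e)$.

**Lemma 2.2.** *If $p'$ is a random probability vector with mean $p$, then for every $\hat e\in\mathcal D$,*

$$\mathcal R(p)-\mathbb E\,\mathcal R(p')\le2\sum_i\ell(e_i,\hat e)\,\mathbb E|p_i'-p_i|.$$

*Proof.* For a distance, let $e'$ be optimal for $p'$. Then

$$\mathcal R(p)-\mathcal R(p')\le\sum_i(p_i-p_i')\big[\ell(e_i,e')-\ell(\hat e,e')\big],$$

and the triangle inequality concludes. For a squared distance, the left side of the claim equals $\mathbb E|\sum_i(p_i'-p_i)(e_i-\hat e)|^2$. Apply the Cauchy–Schwarz inequality and $\sum_i|p_i'-p_i|\le2$. ∎

**2.2. Geometry of a cell: Thin directions and anchors.** Consider

$$K=\{\langle a_j,\xi\rangle\le b_j\text{ for all }j\},$$

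with at most $N$ inequalities, all $a_j\ne0$, and probability $p=p(b)>0$. The function $p(\cdot)$ is continuous, and it is log-concave by Prékopa's theorem [18]. Let $\lambda_j\ge0$ be the left partial derivative of $\log p$ in $b_j$. The $j$th coordinate of any supergradient of $\log p$ is at most $\lambda_j$, so

$$p(b+u)\le p\exp\Big(\sum_j\lambda_ju_j\Big)\qquad\text{whenever all }u_j\ge0.\tag{2.1}$$

If the half-spaces are distinct, $p\lambda_j|a_j|$ is the Gaussian surface area of the $j$th facet, and is at most $1$.

Nazarov proved that the total surface area is $O(\sqrt{\log N})$; see [11]. De, Nadimpalli, and Servedio [5] gave an $O(\log N)$ bound for the derivative of the Gaussian measure under dilation. We need bounds *relative to $p$*, and a thin slab shows that $\sum_j\lambda_j|a_j|$ can be of order $1/p$. The next proposition shows that a few directions account for this effect. It can be viewed as a Gaussian relative of the satisfiability coding lemma [16]. Write $T_S=\operatorname{span}\{a_j:j\in S\}$.

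**Proposition 2.3.** *Assume that the half-spaces are distinct, $L\ge\max\{1,\log(N+1)\}$, and $p\ge e^{-L}$. There is a set $S$ of at most $4L$ indices such that*

$$\sum_j\lambda_j\operatorname{dist}(a_j,T_S)\le CL^6.\tag{2.2}$$

We call the inequalities in $S$ the *anchors* of $K$. For the proof, work in the span $\mathbb R^D$ of the $a_j$, so that $D\le N$. Let $\gamma$ be the standard Gaussian measure there. Let $m$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $K$, and put $\Delta=D-\operatorname{tr}\Sigma$. We first reduce (2.2) to a bound on $\Delta$.

**Lemma 2.4.** *For distinct half-spaces and any $p>0$, we have $\Delta\ge0$, $\sum_j\lambda_ja_j=-m$, and $|m|^2\le2\log(1/p)$. Moreover, some $S$ with $|S|\le4\log(1/p)$ satisfies*

$$\sum_j\lambda_j\operatorname{dist}(a_j,T_S)\le2\big(4\log(1/p)+1\big)\Delta.$$

*Proof.* Let $d_j=b_j-\langle a_j,m\rangle>0$. Apply the divergence theorem on $K$ to the Gaussian density times a constant vector field, and then times the field $x-m$. This gives

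$$\sum_j\lambda_ja_j=-m,\qquad\sum_j\lambda_jd_j=\Delta.\tag{2.3}$$

The conditioned measure has relative entropy $\log(1/p)$ with respect to $\gamma$. Among laws with given mean and covariance, the Gaussian one minimizes this entropy. Hence, if $\nu_l$ are the eigenvalues of $\Sigma$,

$$|m|^2+\sum_l(\nu_l-1-\log\nu_l)\le2\log(1/p).$$

Each eigenvalue at most $1/4$ contributes more than $1/2$. The span $U$ of the corresponding eigenvectors therefore has dimension $k\le4\log(1/p)$.

The slack $b_j-\langle a_j,x\rangle$ is nonnegative and log-concave under the conditioned measure. The standard deviation of such a variable is at most its mean [1]. Consequently

$$\operatorname{dist}(a_j,U)\le2|\Sigma^{1/2}a_j|\le2d_j.$$

We now use the maximal volume principle [10]. Put $\tilde a_j=a_j/(2d_j)$, and let $w_j$ be its projection onto $U$. Among the $w_j$, choose a basis $(w_l)_{l\in S}$ of their span with maximal volume. By Cramer's rule, $w_j=\sum_{l\in S}c_{jl}w_l$ with $|c_{jl}|\le1$. The vector $\tilde a_j-\sum_{l\in S}c_{jl}\tilde a_l$ lies in $U^\perp$, so its norm is at most $k+1$. Thus $\operatorname{dist}(a_j,T_S)\le2(k+1)d_j$, and (2.3) concludes. ∎

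*Proof of Proposition 2.3.* By Lemma 2.4, it suffices to show that $\Delta\le CL^5$. Since $|m|^2\le2L$, we may instead bound $\Delta_0=\Delta-|m|^2$, and we may assume $\Delta_0>0$. We condition on a noisy copy of the Gaussian vector, as in stochastic localization [6].

*Step 1: Localization.* Fix $s\in(0,1/2]$ and $c=\sqrt{1-s^2}$. Let $y,g$ be independent standard Gaussian vectors in $\mathbb R^D$, and set

$$x=cy+sg,\qquad\tilde x=cg-sy.$$

Write $\mathbb P_K,\mathbb E_K$ for conditioning on $x\in K$. Under this conditioning, $\tilde x$ is still standard and independent of $x$, while $\mathbb E_K|x|^2=D-\Delta_0$. Since $g=sx+c\tilde x$ and $y=cx-s\tilde x$,

$$\mathbb E_K|g|^2=D-s^2\Delta_0,\qquad\mathbb E_K\langle g,y\rangle=-sc\,\Delta_0.\tag{2.4}$$

Given $y$, the vector $g$ is standard Gaussian conditioned on $K_y=(K-cy)/s$, a polyhedron with the same normals as $K$. Let $p_y,m_y,\Delta_y,\lambda_{j,y}$ be its associated quantities. Under $\mathbb P_K$, the density of $y$ with respect to $\gamma$ is $p_y/p$. Thus $\mathbb E_K[1/p_y]=1/p$, and Lemma 2.4 with Jensen's inequality gives $\mathbb E_K|m_y|^2\le2L$. By (2.4),

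$$\mathbb E_K\Delta_y\le s^2\Delta_0+2L,\qquad sc\,\Delta_0=-\mathbb E_K\langle m_y,y\rangle.\tag{2.5}$$

*Step 2: A bound on $\langle m_y,y\rangle$.* Call $y$ *good* if $p_y\ge e^{-5L}$ and its projection onto every $T_S$ with $|S|\le21L$ has norm at most $13L$.

The first condition fails with $\mathbb P_K$-probability at most $e^{-4L}$. For the second, there are at most $e^{21L^2}$ sets $S$. By Gaussian concentration, each fails with $\gamma$-probability at most $e^{-32L^2}$. Since $p\ge e^{-L}$, we obtain $\mathbb P_K(y\text{ is not good})\le2e^{-4L}$.

For good $y$, apply Lemma 2.4 to $K_y$. It gives a set $S$ with $|S|\le20L$; let $\Pi$ project onto $T_S$. Each vector $(I-\Pi)a_j$ lies in $T_{S\cup\{j\}}$. Therefore

$$|\langle m_y,y\rangle|=\Big|\langle\Pi m_y,y\rangle-\sum_j\lambda_{j,y}\langle(I-\Pi)a_j,y\rangle\Big|\le13L\big(|m_y|+42L\Delta_y\big).$$

For the remaining $y$, use $\mathbb E_K[|g|^2|y|^2]\le e^LD^2$. By Cauchy–Schwarz, their contribution to $\mathbb E_K|\langle m_y,y\rangle|$ is at most $(2e^{-3L}D^2)^{1/2}\le2$.

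*Step 3: Absorption.* Combining Step 2 with (2.5) and $\Delta_y\ge0$, we find an absolute $C_1\ge1$ such that

$$\tfrac12s\Delta_0\le C_1L^2(L+s^2\Delta_0).$$

Taking $s=1/(4C_1L^2)$ yields $\Delta_0\le16C_1^2L^5$. ∎

## 3. Adaptive design of experiments for near-optimal reconstruction.

**3.1. Problem setup: How to choose the next batch.** PEI maximizes the posterior expectation of $(Z_{(\alpha,v)}-T(\alpha))^+$. The threshold $T(\alpha)$ is the smaller of the best observation and the maximum of the kriging mean on slice $\alpha$. This ignores what an evaluation reveals about other slices, and for that reason PEI does not satisfy (1.2).

To see this, let $V=\{0,1\}$ and let $\pi$ be uniform on $A=\{1,\dots,q^2\}$. With independent standard Gaussian variables $\xi_0,\dots,\xi_q$, set

$$Z_{(\alpha,0)}=0,\qquad Z_{(\alpha,1)}=\begin{cases}2\xi_\alpha&\text{if }\alpha\le q,\\ \xi_0&\text{if }\alpha>q.\end{cases}$$

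Started at $(1,0)$, PEI spends its next $q$ evaluations on the slices $\alpha\le q$. Its squared-error risk for the optimizer is then $(1-1/q)/4$, whereas one evaluation of $\xi_0$ gives $1/(4q)$. The risks for the optimum are also of orders $1$ and $1/q$.

**3.2. Facet variance reduction: A variant of the IMSE criterion.** Fix a polyhedral target of size $N$, a reference budget $n\ge1$, and $\varepsilon,\delta\in(0,1]$. Put

$$L=\lceil\log(80N^2/\delta)\rceil.$$

The strategy consists of $2L$ *phases* of $J$ *rounds* each, with one batch per round.

At the start of a phase, treat the current posterior as the prior. That is, recenter $\xi$ and replace $\mathcal H$ by the complement of the past measurements. Index the cells of all slices by $i$. Let $\alpha(i)$ be the slice of cell $K_i$, and $e_i$ the value of the target on it. The following objects are fixed for the whole phase.

- The *weight* of cell $i$ is $c_i=\pi(\alpha(i))\,\ell(e_i,\widehat F_{\alpha(i)})$, where $\widehat F$ is the current Bayes estimate.
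- A cell is *active* if its current probability is at least $e^{-L}$. Write it as $\{\langle a_{ij},\xi\rangle\le b_{ij}\text{ for all }j\}$, deleting trivial inequalities and repeated half-spaces. Let $S_i$ be its anchors, constructed as in Lemma 2.4.
- The *virtual observation* $Y_i$ of an active cell is the vector of coordinates of $\xi$ in an orthonormal basis of $T_{S_i}$, plus independent Gaussian noise with covariance $e^{-4L}I$. Its dimension is $k_i\le\min(4L,N)$. It is never observed and serves only to define covariances.

Consider the situation after $t$ rounds of the phase. A subscript $t$ on $\mathbb P$, $\mathbb E$, or $\operatorname{Cov}$ denotes conditioning on the data so far. Let $Q_t$ be the posterior covariance of $\xi$. Fix an active cell with $p_{it}=\mathbb P_t(K_i)>0$, and drop the indices $i,t$ where no confusion arises.

Inequalities with $Q_ta_j=0$ are already known to hold and are omitted. For the others, let $\lambda_j$ be as in section 2.2, computed under $\mathbb P_t$. Let $\bar Y$ be $Y$ standardized under $\mathbb P_t$, and define

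$$Gu=\operatorname{Cov}_t(\bar Y,\langle u,\xi\rangle),\qquad B=G^*G,\qquad\Omega=Q_t-B.$$

Then $\Omega$ is the covariance of $\xi$ given the data and $Y$. It is positive definite on the range of $Q_t$, because $Y$ is noisy. The range of $B$ is $Q_tT_S$. Set

$$\sigma_j^2=\langle a_j,\Omega a_j\rangle,\qquad h_{it}=\sum_j\lambda_j\sigma_j,\qquad M_{it}=B+\sum_j\frac{\lambda_j}{\sigma_j}\,(\Omega a_j)\otimes(\Omega a_j).\tag{3.1}$$

Since $0\preceq B,\Omega\preceq I$, we have $\operatorname{tr}M_{it}\le k_i+h_{it}$.

A batch of measurements $u_1,u_2,\dots$ determines the orthogonal projection $P$ onto the span of $Q_tu_1,Q_tu_2,\dots$. Its *facet variance reduction* is

$$\operatorname{FVR}_t=\operatorname{tr}(PM_t),\qquad M_t=\sum_{i\text{ active}}c_i\,p_{it}\,M_{it},\tag{3.2}$$

where cells with $p_{it}=0$ contribute nothing.

For any $w$, the quantity $\operatorname{tr}(P\,w\otimes w)=|Pw|^2$ is the reduction in the kriging variance of $\langle w,\xi\rangle$. Thus (3.2) is a weighted integrated mean-squared error (IMSE) criterion, in the spirit of [17]. It is applied to the comparisons that decide which cell occurs.

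**3.3. Choosing a batch from the criterion.** We consider two rules. Both skip the round if $M_t=0$.

- *Sampling rule, for exact evaluations.* By (3.1), $M_t$ is a sum of one anchor term $c_ip_{it}B$ for each cell and one rank-one term for each inequality. Draw $n$ terms independently, with probabilities proportional to their traces. For each draw, evaluate the points appearing in the anchors of its cell and, for a rank-one term, in its inequality. This requires at most $2(4L+1)n\le10Ln$ evaluations.
- *Maximization rule, for exact or noisy evaluations.* Evaluate a batch of $n$ points, with repetitions allowed, that maximizes $\operatorname{FVR}_t$.

Both rules use only kriging covariances and Gaussian integrals over single cells and facets. Neither considers the outcomes of future evaluations.

**3.4. Near-optimality with fixed mean and covariance.** We can now state the main theorem.

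**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds for every Gaussian prior on a finite set $A\times V$, every $\pi$, and every polyhedral target of size $N$.*

(a) *With exact evaluations, the sampling rule, and $J=\lceil C_0\varepsilon^{-6}L^{26}\rceil$, the risk is at most $(1+\varepsilon)R_n^{\rm lin}+\delta$.*

(b) *With any known noise variance, the maximization rule, and $J=\lceil C_0\varepsilon^{-3}L^{13}\rceil$, the risk is at most $(1+\varepsilon)R_n^{\rm ev}+\delta$.*

The proof uses three lemmas. A competing strategy can move the cell probabilities only if its measurements have a large FVR. If they do, our batch also has a large FVR. Finally, the total FVR available in a phase is small.

We first record two consequences of Gaussian conditioning. Let $P\preceq Q_t$ be an orthogonal projection of finite rank. Observing $P\xi$ changes the covariance of $\bar Y$ to

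$$I-\Gamma,\qquad\Gamma=GPG^*,\qquad\operatorname{tr}\Gamma=\operatorname{tr}(PB).\tag{3.3}$$

It lowers $\sigma_j^2$ by $\rho_j^2=\langle P\Omega a_j,(P\Omega P)^{-1}P\Omega a_j\rangle$, the inverse being taken on the range of $P$. Since $(1-\operatorname{tr}(PB))P\preceq P\Omega P\preceq P$,

$$\rho_j^2\ge|P\Omega a_j|^2,\qquad\text{and}\qquad\rho_j^2\le2|P\Omega a_j|^2\ \text{ if }\operatorname{tr}(PB)\le\tfrac12.\tag{3.4}$$

The next lemma controls an adaptive strategy through the average of the subspaces it measures. This viewpoint comes from the revealment method of Schramm and Steif [19], though the proof is different.

**Lemma 3.2.** *Fix $t$ and an active cell $K$, and write $p=p_{it}>0$, $h=h_{it}$, $M=M_{it}$. Run any strategy making finitely many further linear measurements. Let $P^\sharp$ be the projection they determine, and $p'$ the resulting posterior probability of $K$. For $0<\theta\le1/2$,*

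$$\mathbb E_t|p'-p|\le2p\Big[\theta^{-1}\mathbb E_t\operatorname{tr}(P^\sharp M)+C\sqrt\theta\,\big(L^2+\sqrt{Lh}\big)\Big]+10Ne^{-L}.$$

*Proof.* All probabilities are conditional on the first $t$ rounds.

*Step 1: Stopping.* Interrupt the strategy just before the first measurement that would raise the trace of its projection against $M$ above $\theta$. This can be decided before that measurement is made. Let $\mathcal G$ be the $\sigma$-field of the stopped data and $P$ their projection, so that $\operatorname{tr}(PM)\le\theta$. The event $E_0$ of an interruption belongs to $\mathcal G$, and

$$\mathbb P(E_0)\le\theta^{-1}\mathbb E\operatorname{tr}(P^\sharp M).\tag{3.5}$$

*Step 2: The law of $Y$ barely changes.* Given $\mathcal G$, the vector $\bar Y$ has law $\mathcal N(z,I-\Gamma)$, where $z=\mathbb E[\bar Y\mid\mathcal G]$ and $\operatorname{tr}\Gamma\le\theta$. Its density $\chi$ with respect to $\mathcal N(0,I)$ satisfies

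$$\log\chi(y)\le-\tfrac12\log\det(I-\Gamma)+\tfrac12|y|^2-\tfrac12|y-z|^2\le\theta+\langle y,z\rangle.$$

Each $z_l$ is the final value of a martingale with conditionally Gaussian increments and total conditional variance at most $\theta$. Hence $|z_l|\le\sqrt{2\theta L}$ except with probability $2e^{-L}$. Likewise $|\bar Y_l|\le\sqrt{2L}$ except with probability $2e^{-L}$. Outside an event of probability at most $4Ne^{-L}$, therefore,

$$\log\chi(\bar Y)\le\omega_1:=\theta+8L^2\sqrt\theta.\tag{3.6}$$

*Step 3: Given $Y$, the inequalities barely move.* Let $X=(\langle a_j,\xi\rangle)_j$, so that $K=\{X\le b\}$. Put

$$U=\mathbb E[X\mid Y,\mathcal G]-\mathbb E[X\mid Y].$$

Conditionally on everything else, draw a centered Gaussian vector $U'$ with covariance $\operatorname{Cov}(X\mid Y)-\operatorname{Cov}(X\mid Y,\mathcal G)$. Then the law of $X^\circ=X-U+U'$ given $(Y,\mathcal G)$ is the law of $X$ given $Y$.

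Reveal first $Y$, then the measurements in order, then $U'$. This exhibits $U_j'-U_j$ as the final value of a martingale with conditionally Gaussian increments and total conditional variance $2\rho_j^2$. So $\exp(\beta(U_j'-U_j)-\beta^2\rho_j^2)$ has mean one for each constant $\beta$. Fix $\kappa>0$, take $\beta=\kappa/\sigma_j$, and apply Markov's inequality. Outside an event of probability at most $Ne^{-L}$,

$$U_j'-U_j\le u_j:=\frac{\kappa\rho_j^2}{\sigma_j}+\frac{L\sigma_j}{\kappa}\qquad\text{for all }j.\tag{3.7}$$

The vector $u$ is $\mathcal G$-measurable. By (3.1) and (3.4), $\sum_j\lambda_ju_j\le2\kappa\theta+Lh/\kappa$. Optimizing $\kappa$ gives

$$\sum_j\lambda_ju_j\le\omega_2:=\sqrt{8\theta Lh}.$$

If $h=0$, all $\lambda_j$ vanish and any $\kappa$ will do.

*Step 4: Conclusion.* Let $\omega=\omega_1+\omega_2$ and $E\in\mathcal G$. On $K$, (3.7) implies $X^\circ\le b+u$. Using (3.6), the conditional law of $X^\circ$, and then (2.1), we obtain

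$$\begin{aligned}\mathbb P(E\cap K)&\le\mathbb P\big(E,\ X^\circ\le b+u,\ \chi(\bar Y)\le e^{\omega_1}\big)+5Ne^{-L}\\&\le e^{\omega_1}\,\mathbb E\big[\mathbf 1_E\,p(b+u)\big]+5Ne^{-L}\\&\le e^{\omega}p\,\mathbb P(E)+5Ne^{-L}.\end{aligned}$$

Multiply by $e^{-\omega}$ and use $\mathbb P(E\cap K)\le p$. This yields

$$\mathbb P(E\cap K)-p\,\mathbb P(E)\le\omega p+5Ne^{-L}.$$

Now let $E'=\{p'>p\}$. The event $E=E'\cup E_0$ belongs to $\mathcal G$, since the stopped and unstopped strategies agree outside $E_0$. Thus

$$\tfrac12\mathbb E|p'-p|=\mathbb P(E'\cap K)-p\,\mathbb P(E')\le p\,\mathbb P(E_0)+\omega p+5Ne^{-L}.$$

Together with (3.5), this proves the lemma. ∎

The second lemma is a form of the column sampling principle of Frieze, Kannan, and Vempala [7]; see also [4].

**Lemma 3.3.** *Assume $M_t\ne0$. Let $P^\sharp$ be the projection determined by any strategy making $n$ further linear measurements, and let $P$ be produced by the sampling rule. Then*

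$$\mathbb E_t\operatorname{tr}(PM_t)\ge\frac{\big(\mathbb E_t\operatorname{tr}(P^\sharp M_t)\big)^2}{2\operatorname{tr}M_t}.$$

*Proof.* Normalize $\operatorname{tr}M_t=1$. The range of each sampled term lies in the range of $P$, because $B$ has range $Q_tT_S$ and $\Omega a_j=Q_ta_j-Ba_j$. From each sampled term, draw a unit eigenvector with probability proportional to its eigenvalue. We obtain independent unit vectors $w_1,\dots,w_n$ in the range of $P$ with $\mathbb E_t[w_s\otimes w_s]=M_t$. Put $W=\sum_sw_s\otimes w_s$.

Let $e$ be a unit eigenvector of $M_t$ with eigenvalue $\nu>0$. Then

$$\mathbb E_t\langle Pe,We\rangle=n\nu,\qquad\mathbb E_t|We|^2=n\nu+n(n-1)\nu^2.$$

By Cauchy–Schwarz, $\mathbb E_t|Pe|^2\ge n\nu/(1+n\nu)$. Let $\eta\le1$ be the sum of the $n$ largest eigenvalues $\nu_1,\dots,\nu_n$, padded with zeros if necessary. Applying Cauchy–Schwarz again,

$$\mathbb E_t\operatorname{tr}(PM_t)\ge\sum_{l\le n}\frac{n\nu_l^2}{1+n\nu_l}\ge\frac{\eta^2}{1+\eta}\ge\frac{\eta^2}2.$$

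Finally $\operatorname{tr}(P^\sharp M_t)\le\eta$, since $P^\sharp$ has rank at most $n$. ∎

**Lemma 3.4.** *Let $r=\sum_ic_ip_{i0}$ be the posterior risk at the start of a phase. For either rule,*

$$\sum_{t<J}\mathbb E_0\operatorname{FVR}_t\le CL^6r.$$

*For every $t$, the expectations $\mathbb E_0\sum_{i\text{ active}}c_ip_{it}h_{it}$ and $\mathbb E_0\operatorname{tr}M_t$ are also at most $CL^6r$.*

*Proof.* Define

$$I_{it}=\log\det\big(e^{4L}\operatorname{Cov}_tY_i\big)\ge0,\qquad\Psi_t=\sum_{i\text{ active}}c_ip_{it}(I_{it}+2h_{it}).$$

At $t=0$, we have $I_{i0}=k_i\log(1+e^{4L})\le CL^2$. Also

$$\sigma_j\le\operatorname{dist}(a_j,T_S)+e^{-2L}|a_j|,\qquad\sum_j\lambda_j|a_j|\le Ne^L\le e^{2L}.$$

Proposition 2.3 therefore gives $h_{i0}\le CL^6$, so $\Psi_0\le CL^6r$.

Condition on the first $t$ rounds and on the choice of the next batch, with projection $P$. The next values of $I$ and $\sigma_j$ are then determined. By (3.3), $I$ decreases by $-\log\det(I-\Gamma)\ge\operatorname{tr}(PB)$. By (3.4), $2\sigma_j$ decreases by at least $\rho_j^2/\sigma_j\ge|P\Omega a_j|^2/\sigma_j$.

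The probability $p$ is a martingale. Set $p\lambda_j=0$ once $p=0$ or $Q_ta_j=0$. Otherwise,

$$p\lambda_j=\lim_{u\downarrow0}u^{-1}\,\mathbb P_t\big(K\cap\{\langle a_j,\xi\rangle>b_j-u\}\big).$$

By Fatou's lemma, the next value of $p\lambda_j$ has conditional mean at most its present value. Combining these facts,

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\mathbb E_t\operatorname{FVR}_t.$$

All the claims follow from $\Psi_t\ge0$ and $\operatorname{tr}M_{it}\le4L+h_{it}$. ∎

*Proof of Theorem 3.1.* Fix a competing strategy with risk $R$. It makes $n$ linear measurements in case (a) and $n$ evaluations in case (b), with its own seed and its own noise. Consider one phase. Let $r$ be its initial posterior risk, $r_t$ the posterior risk after $t$ rounds, and $R_0$ the competitor's expected loss conditional on our data at the start of the phase.

Imagine running the competitor from scratch on the same $Z$ after round $t$. Conditionally on our data, it is a strategy as in Lemma 3.2. Put $\Theta_t=\mathbb E_t\operatorname{tr}(P^\sharp M_t)$.

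The Bayes estimate based on both sets of data is at least as good as the competitor's estimate. Apply Lemma 2.2 to each slice, taking for $\hat e$ the Bayes estimate at the start of the phase. We get

$$\mathbb E_0r_t\le R_0+2\sum_ic_i\,\mathbb E_0|p_i'-p_{it}|.$$

An inactive cell has $\mathbb E_0|p_i'-p_{it}|\le2e^{-L}$. An active cell with $p_{it}=0$ contributes nothing, and the other active cells are covered by Lemma 3.2. Moreover $\sum_ic_i\le N$, $\mathbb E_0\sum_ic_ip_{it}=r$, and, by Lemma 3.4 and Cauchy–Schwarz,

$$\mathbb E_0\sum_{i\text{ active}}c_ip_{it}\sqrt{h_{it}}\le CL^3r.$$

Further observations cannot increase the expected posterior risk. Hence, for every $t<J$,

$$\mathbb E_0r_J\le R_0+4\theta^{-1}\mathbb E_0\Theta_t+C\sqrt\theta\,L^{7/2}r+20N^2e^{-L}.\tag{3.8}$$

The last term is at most $\delta/4$. Take $\theta$ to be a small absolute multiple of $\varepsilon^2L^{-7}$, so that the third term is at most $\varepsilon r/4$.

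In case (a), Lemmas 3.3 and 3.4 provide a $t<J$ with $\mathbb E_0[\Theta_t^2/\operatorname{tr}M_t]\le CL^6r/J$, where $0/0=0$. Cauchy–Schwarz and the bound on $\mathbb E_0\operatorname{tr}M_t$ then give

$$\mathbb E_0\Theta_t\le CL^6r/\sqrt J.$$

In case (b), the competitor's $n$ points always form an admissible batch. Its FVR does not depend on which fresh noise directions are used, so $\operatorname{FVR}_t\ge\Theta_t$. By Lemma 3.4, some $t<J$ satisfies

$$\mathbb E_0\Theta_t\le CL^6r/J.$$

In both cases, for large enough $C_0$, the second term of (3.8) is at most $\varepsilon r/4$. Let $\bar r_l$ be the risk after $l$ phases. Averaging over the data at the start of the phase gives

$$\bar r_{l+1}\le R+\frac\varepsilon2\,\bar r_l+\frac\delta4.$$

Since $\bar r_0\le1$,

$$\bar r_{2L}\le\frac{R+\delta/4}{1-\varepsilon/2}+2^{-2L}\le(1+\varepsilon)R+\delta.$$

Our strategy does not depend on the competitor, so we may take the infimum over $R$. ∎

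## 4. Applications to profile optima and optimizers.

**4.1. Arbitrary priors on finite grids.** We need one remark about approximation under squared loss. Suppose that two targets satisfy $\mathbb E\|F-\tilde F\|_{L^2(\pi)}^2\le\eta$. For every strategy, the square roots of the two risks then differ by at most $\sqrt\eta$. A bound $(1+\varepsilon)\tilde R_n+\delta$ for $\tilde F$ therefore gives the bound

$$(1+\varepsilon)^3R_n+2\delta+10\eta/\varepsilon\tag{4.1}$$

for $F$, with either benchmark $R_n$.

**Corollary 4.1.** *Let $Z$ be any Gaussian field on a finite set $A\times V$. Let $n\ge1$, $\varepsilon,\delta\in(0,1]$, and $\Lambda=\log(3|V|/(\varepsilon\delta))$. Consider either of the following targets:*

(i) *the profile optimizer, with ties broken by a fixed order, under squared Euclidean distance or any metric on $V$, with $s$ the largest loss between two points of $V$;*

(ii) *the profile optimum under squared error, with $s=\max_x\operatorname{Var}Z_x$.*

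*Then $O(\varepsilon^{-6}\Lambda^{27})$ batches of $O(n\Lambda)$ exact evaluations give risk at most $(1+\varepsilon)R_n^{\rm lin}+\delta s$. With known noise variance, $O(\varepsilon^{-3}\Lambda^{14})$ batches of $n$ evaluations give risk at most $(1+\varepsilon)R_n^{\rm ev}+\delta s$. The implied constants are absolute.*

*Proof.* The case $s=0$ is trivial, so rescale to $s=1$. Among almost surely equal variables on a slice, keep only the first. Ties then have probability zero, so the optimizer is a polyhedral target of size $|V|$. For squared distance, take $\mathcal D$ to be the convex hull of $V$. Theorem 3.1 gives (i).

For (ii), subtract a known constant and consider $W_\alpha=Z^\star(\alpha)-\max_v\mu(\alpha,v)$. Since $|W_\alpha|\le\max_v|Z_{(\alpha,v)}-\mu(\alpha,v)|$, we have $\mathbb EW_\alpha^4\le3|V|$.

For $u\ge1$, cut the real line into $O(u^2)$ intervals of length at most $1/u$ covering $[-u,u]$, and two half-lines. Choose the endpoints away from the atoms of $W_\alpha$. Round $W_\alpha$ to the point of its interval closest to zero. The mean squared rounding error is at most $(1+3|V|)/u^2$.

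The rounded target is constant on the cells specified by an optimizer and an interval. It is thus polyhedral of size $O(|V|u^2)$, after rescaling its range, which has diameter $O(u)$. Take $u^2=C|V|/(\varepsilon\delta)$. Apply Theorem 3.1 with tolerances $\varepsilon/7$ and $\delta/(Cu^2)$, and conclude by (4.1). ∎

With the discrete metric, case (i) covers the probability of selecting a wrong optimizer, averaged over $\alpha$.

**4.2. Continuous domains.** Let $A$ and $V$ be unit cubes, and $\pi$ any probability on $A$. Assume that $Z$ is a continuous Gaussian field such that, for some $\kappa,C_1>0$,

$$\mathbb E(Z_x-Z_y)^2\le C_1|x-y|^{2\kappa}.\tag{4.2}$$

For optimizers, assume also that, for some $\kappa',c_1>0$,

$$\operatorname{Var}\big(Z_{(\alpha,v)}-Z_{(\alpha,w)}\big)\ge c_1|v-w|^{2\kappa'}.\tag{4.3}$$

With a Hölder mean, both conditions hold for isotropic and separable Matérn kernels, including those used in [8], and for the Gaussian kernel.

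**Corollary 4.2.** *Consider integrated squared error, for the profile optimum under (4.2) or for the profile optimizer under (4.2) and (4.3). Fix $\varepsilon\in(0,1]$ and $q>0$. For every $n\ge2$, the sampling rule on a suitable grid gives risk at most*

$$(1+\varepsilon)R_n^{\rm lin}+n^{-q}$$

*with $O(\log^{27}n)$ batches of $O(n\log n)$ exact evaluations. The constants depend on the prior, the dimensions, $\varepsilon$, and $q$.*

In particular, suppose that adaptive linear measurements can achieve risk $O(n^{-q})$. Then this strategy achieves risk $O\big((n/\log^{28}n)^{-q}\big)$ with $n$ evaluations in total.

*Proof.* Take a grid of mesh $h$, and replace each $\alpha$ by a nearest grid point. We show that the grid target approximates the true one with mean squared error $O(h^c)$ for some $c>0$. It then suffices to take $h$ polynomially small in $n$ and apply Corollary 4.1 and (4.1). The benchmark may still measure the whole field, since $\mathcal H$ was allowed to be larger than the span of the grid values.

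By Gaussian moment bounds and Kolmogorov's criterion, $|Z_x-Z_y|\le H|x-y|^{\kappa/2}$ with $\mathbb EH^2<\infty$. This settles the optimum. It also shows that the grid optimizer has a value within $CHh^{\kappa/2}$ of the maximum on the true slice.

It remains to show that distant points are rarely both nearly optimal. Fix $\alpha$ and $r\in(0,1]$, and cut $V$ into cubes whose diameter is at most a small multiple of $r^{\kappa'/\kappa}$. Consider two cubes $U,U'$ containing points $v_0,w_0$ at distance at least $r$.

Let $X$ be the standardized version of $Z_{(\alpha,v_0)}-Z_{(\alpha,w_0)}$, whose standard deviation is $\sigma\ge\sqrt{c_1}\,r^{\kappa'}$. Write

$$Z_{(\alpha,v)}=Z_v'+g(v)X,$$

with $Z'$ independent of $X$. Then $g(v_0)-g(w_0)=\sigma$ and $|g(v)-g(w)|\le\sqrt{C_1}\,|v-w|^\kappa$. Hence $\min_Ug-\max_{U'}g\ge\sigma/2$.

Given $Z'$, the difference between the maxima over $U$ and $U'$ thus increases in $X$ with slope at least $\sigma/2$. It lies in $[-\eta,\eta]$ with probability at most $4\eta/\sigma$. Summing over pairs of cubes, the probability that two points at distance at least $r$ are both $\eta$-optimal is at most $C\eta r^{-\beta}$, for some $\beta>0$.

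This proves almost sure uniqueness of the optimizer. It also bounds the mean squared error of the grid optimizer, uniformly in $\alpha$, by

$$r^2+C\eta r^{-\beta}+Ch^{\kappa/2}/\eta.$$

Take $\eta=h^{\kappa/4}$ and $r=\eta^{1/(2\beta)}$. ∎

**4.3. The number of batches must grow.** A standard tree search example shows that the dependence on $\log|V|$ cannot be removed.

**Proposition 4.3.** *For every $d\ge3$, there is a Gaussian prior with $|A|=1$ and $|V|=2^d$ with the following properties, for the optimizer under the discrete metric. First, $R_d^{\rm lin}\le1/10$. Second, every strategy using $J$ batches of $q$ exact evaluations has risk at least $1/2$ whenever $J\lceil\log_2(10Jq)\rceil\le d-2$.*

*Proof.* Let $V=\{-1,1\}^d$. Attach independent standard Gaussian variables to the internal nodes of the binary tree, and set

$$Z_v=\sum_{l=1}^d\eta^l\,v_l\,\xi_{(v_1,\dots,v_{l-1})}.$$

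Let $v^\circ$ be the path that follows the sign of the variable at each node. For small $\eta>0$, it is the optimizer with probability at least $9/10$, and $d$ linear measurements find it.

Strengthen each evaluation by revealing all the variables on its path. From the first unrevealed node of $v^\circ$ onward, the signs of $v^\circ$ are uniform given the data. So a batch reveals more than $m=\lceil\log_2(10Jq)\rceil$ new nodes of $v^\circ$ with probability at most $q2^{-m}\le1/(10J)$.

If $Jm\le d-2$, two signs therefore remain unknown with probability at least $9/10$. The probability of naming the optimizer is at most $1/10+1/10+1/4<1/2$. ∎

With batch sizes polynomial in $d$, at least of order $\log|V|/\log\log|V|$ batches are thus necessary.

## 5. Conclusions.

On a finite grid, under any known Gaussian prior, profile optima and optimizers can be reconstructed with nearly the Bayes-optimal risk by a rule that looks only at the current posterior. The budget overhead and the number of batches are polylogarithmic. This gives theoretical answers to the suggestions of [8] on optimizers and on parallel evaluations, without requiring the optimal risk to be known.

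Theorem 3.1 uses only the polyhedral structure of the target. It applies equally to excursion sets, and to the sets $\{\alpha:Z^\star(\alpha)\le T\}$ that arise in robust inversion.

The results have several limits. The exponents are large and have not been optimized, so the bounds do not describe performance at small budgets. We have counted evaluations and batches, and have not analyzed the cost of the Gaussian integrals in the criterion. The risk is an average under a prior with fixed parameters. Finally, the loss is integrated over $\alpha$; whether a similar comparison holds for the $L^\infty$ indicators of [8] remains open.
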